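# Strong Hebbian Plasticity Arrests Chaos in Coupled Neuronal-Synaptic Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hebbian plasticity slows the chaotic activity of a random recurrent network. Clark and Abbott described this effect with dynamical mean-field theory and left open whether an infinite network enters a different phase at strong plasticity. We prove that it does. Let $g$ be the strength of the random couplings and $k$ that of the plasticity. When $k$ exceeds a constant multiple of $1+g$, the mean-field trajectory from a random initial condition stays close to its initial sign pattern for all time. The order $1+g$ of this threshold is optimal. We also treat stationary solutions with nonnegative autocovariance in which a neuron is a monotone function of its input. For $g\ge1$ and $k$ above a constant multiple of $g$, every such nonzero solution has a purely atomic power spectrum, and its autocovariance is exponentially close to one at every lag. The correlation time is therefore infinite at finite plasticity strength.

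## I. Introduction

Random recurrent networks with fixed couplings have a chaotic mean-field phase [1]. Clark and Abbott [2] added a Hebbian term that evolves on a timescale comparable to that of the neurons. Their central result is a dynamical mean-field theory (DMFT) for this system and the phase diagram that follows from it. In that diagram, stronger plasticity gives slower chaos.

The strong-plasticity end of the diagram was left unresolved. The DMFT becomes hard to solve numerically there, and finite networks fall into stable fixed points. Clark and Abbott suggested that a glassy phase might survive at infinite size. Their approximation for slow activity points the other way. It reduces the model to the bistable network of Stern, Sompolinsky, and Abbott [3], for which dynamic solutions were reported wherever the zero state is unstable. On that picture, chaos exists at every plasticity strength, and its termination is a finite-size effect.

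Later work developed the DMFT of related plastic networks [4–6] and estimated the number of stable fixed points of randomly coupled bistable units [7]. The existence of fixed points does not decide the question, since they can coexist with chaos [3]. Closer to our subject, Ref. [8] uses DMFT to compute a self-coupling above which a network of discrete units converges. We know of no earlier proof of an arrested phase in the model of Ref. [2], or in that of Ref. [3].

Here we prove that the plastic network has such a phase. The physical mechanism is depletion: a neuron whose input is near its switching threshold is pushed over that threshold by fluctuations, and it then stops amplifying them. A similar mechanism underlies arrest in the Hébraud–Lequeux model of soft glasses [9], where the fluctuations are postulated to be diffusive. In the network their time dependence is unknown, and most of our work goes into handling this. The finite-time mean-field limit is of a familiar kind [10], and we derive it by Gaussian conditioning, as in Ref. [11]. The new estimates are those that hold uniformly in time.

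## II. Model

Let $\phi=\tanh$ and $\phi_i(t)=\phi(x_i(t))$. The network of Ref. [2] is

$$
(1+\partial_t)x_i=\sum_{j=1}^N(J_{ij}+A_{ij})\phi_j,\qquad (1+p\partial_t)A_{ij}=\frac kN\phi_i\phi_j. \tag{1}
$$

The $J_{ij}$ are independent $\mathcal N(0,g^2/N)$ variables, and $g,k,p>0$. We take $A(0)=0$ and $x_i(0)=(1+g)X_i$, where the $X_i$ are i.i.d. and independent of $J$. Their law $\mu$ has finite variance and no atom at zero. The factor $1+g$ serves only to make our constants uniform in $g$. Put $\sigma_i=\operatorname{sign}X_i$. Changing the signs of the neurons independently at random preserves the law of $J$, so we may assume that $\mu$ is symmetric.

The DMFT replaces Eq. (1) by

$$
(1+\partial_t)x(t)=\eta(t)+\frac kp\int_{-\infty}^t e^{-(t-u)/p}C(t,u)\phi(u)\,du,\qquad C(t,u)=\mathbb E\,\phi(t)\phi(u). \tag{2}
$$

Here $\phi(t)=\phi(x(t))$, and $\eta$ is a centered Gaussian process with covariance $g^2C$. In integral form,

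$$
x(t)=\iota(t)+\xi(t)+k\int_{-\infty}^tR(t,u)\phi(u)\,du, \tag{3}
$$

where

$$
\xi(t)=\int_{-\infty}^te^{-(t-u)}\eta(u)\,du,\qquad R(t,u)=\frac1p\int_u^te^{-(t-v)}e^{-(v-u)/p}C(v,u)\,dv.
$$

For the *initial-value solution*, Eq. (3) holds for $t\ge0$, with $\iota(t)=e^{-t}x(0)$ and $\phi=\eta=0$ at negative times. The variable $x(0)=(1+g)X$ is independent of $\eta$, and $\sigma=\operatorname{sign}X$.

For a *stationary solution*, $(\eta,x)$ is jointly stationary and continuous, and Eq. (3) holds on $\mathbb R$ with $\iota=0$. We then write $C(t,u)=C(t-u)$.

We call a solution *regular* if $C\ge0$ and $x=F(\eta)$, where $F$ is a measurable nondecreasing map that assigns a solution of Eq. (3), with the given $R$, to each continuous input of at most linear growth. The map may depend on a seed independent of $\eta$, such as $x(0)$.

When $C\ge0$, iterating Eq. (3) from $\phi\equiv1$ produces its largest solution, which is nondecreasing in $\eta$. Thus a stationary solution with $C\ge0$ is regular whenever Eq. (3) determines $x$ uniquely for almost every $\eta$.

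**Lemma 1.** *There is a regular initial-value solution such that, as $N\to\infty$,*

$$
\frac1N\sum_i\phi_i(t)\phi_i(u)\to C(t,u),\qquad \frac1N\sum_i(\phi_i(t)-\sigma_i)^2\to\mathbb E(\phi(t)-\sigma)^2
$$

*in probability, uniformly on bounded time intervals.*

The proof is in Appendix A. From now on, the initial-value solution means this one.

## III. Phase diagram

Our first result concerns the state reached from a random initial condition.

**Theorem 1.** *For every $p$, $\mu$, and $\varepsilon>0$ there is a constant $K$ such that, for all $g>0$ and $k\ge K(1+g)$, the initial-value solution satisfies*

$$
\sup_{t\ge1}\mathbb E(\phi(t)-\sigma)^2\le\varepsilon. \tag{4}
$$

*Consequently, for every $T$, with $K$ independent of $T$,*

$$
\lim_{N\to\infty}\mathbb P\Big(\sup_{1\le t\le T}\frac1N\sum_i(\phi_i(t)-\sigma_i)^2\le2\varepsilon\Big)=1.
$$

*Conversely, if Eq. (4) holds with $\varepsilon=1/4$, then $k\ge(1+g)/11$.*

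Theorem 1 leaves room for a chaotic state that coexists with the arrested one. The second result excludes this among regular stationary solutions.

**Theorem 2.** *There are $K,c>0$, depending only on $p$, with the following property. If $k\ge K(1+g)$, every regular stationary solution with $C(0)\ge1/3$ satisfies*

$$
C(\tau)\ge1-e^{-ck}-e^{-ck^2/g^2}\qquad\text{for all }\tau, \tag{5}
$$

*and the spectral measure of $C$ is purely atomic. If also $g\ge1$, every nonzero regular stationary solution has $C(0)\ge1/3$.*

In particular, the dynamic timescale $\tau^*=\int_0^\infty[C(\tau)/C(0)]^2d\tau$ of Ref. [2] is infinite at finite $k$. The statement about the spectrum also excludes decaying fluctuations, however small, around a frozen pattern. For $g<1$, the condition on $C(0)$ sets aside the small-variance branch described in Ref. [2].

The proof divides time into blocks, each just long enough for the field to make a sustained excursion of a prescribed size. Neurons near a switching threshold are switched during one block and are inert in the following ones. The motion in a block is then controlled by the fraction of neurons that switch in it. This motion generates too little field to sustain the same amount of switching.

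## IV. Dynamical mean-field theory

We write $\|\cdot\|$ for the $L^2$ norm, $\phi'(t)=1-\phi(t)^2$, and $d(t,u)=\|\phi(t)-\phi(u)\|$. The constants $c>0$, and those implicit in $\lesssim$, depend only on $p$.

We use three standard facts about a continuous centered Gaussian process $G$ on a compact interval, with $\|G(u)\|\le s$ [12].

* **(G1)** If $\Psi$ is 1-Lipschitz for the supremum norm, then $\mathbb P(|\Psi(G)-\mathbb E\Psi(G)|>z)\le2e^{-z^2/2s^2}$.
* **(G2)** If the interval has unit length, $s\le1/2$, and $\|G(u)-G(v)\|^2\le|u-v|$, then $\mathbb E\sup|G|\lesssim s\sqrt{\log(1/s)}$.
* **(G3)** Under the hypotheses of (G2), the Hölder-$1/3$ norm of $G$ has third moment bounded by an absolute constant.

### A. Response to a shift of the field

Consider a regular solution. Let $Z$ be a standard Gaussian variable in the closed linear span of $\eta$, with $\operatorname{Cov}(\eta(u),Z)\ge0$ for all $u$. Since $C\ge0$, any normalized positive combination of values of $\eta$ qualifies. Put $\psi(t)=\operatorname{Cov}(\xi(t),Z)$.

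Write $\eta=\eta^\perp+Z\operatorname{Cov}(\eta,Z)$, and condition on $\eta^\perp$ and the seed. Then $x(t)$ is a nondecreasing function of $Z$. Let $\chi(t)$ be its lower right derivative. Equation (3) and Fatou's lemma give

$$
\chi(t)\ge\psi(t)+k\int_{-\infty}^t R(t,u)\phi'(u)\chi(u)\,du\ge\psi(t). \tag{6}
$$

Hence the Lebesgue integral of $\phi'(t)$ over $Z$ is at most $2/\psi(t)$.

Let $G=G^\perp+bZ$ lie in the span of $\eta$. For $j=0,1,2$, the product of $|G|^j$ and the density of $Z$ is $\lesssim|G^\perp|^j+|b|^j$. Therefore

$$
\mathbb E\big[\phi'(t)|G|^j\mid\text{seed}\big]\lesssim\|G\|^j/\psi(t). \tag{7}
$$

### B. Hysteresis of a single neuron

When $C$ is nearly constant, $R$ is nearly proportional to

$$
\rho(v)=\frac1p\int_0^ve^{-(v-u)}e^{-u/p}\,du.
$$

This is a probability density, $e^v\rho(v)$ is increasing, and $\rho(v)\lesssim e^{-v/(2\max(1,p))}$. We first study the deterministic system

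$$
y=f+w,\qquad w(t)=\int_0^\infty\rho(v)\phi(t-v)\,dv,\qquad\phi=\tanh(\kappa y), \tag{8}
$$

with a $C^1$ input $f$ and large $\kappa$. Before the times under consideration we require only $|\phi|\le1$.

Set $\alpha=1/10$, choose $L\ge1$ with $\int_L^\infty\rho\le\alpha$, and put $\theta=\alpha e^{-2L}/3$. A brief spike in $f$ need not switch the neuron, so we measure inputs by their *sustained height*:

$$
H_t(f)=\max\Big\{h:\int_0^L\rho(v)\mathbf 1\{f(t-v)\ge h\}\,dv\ge\alpha\Big\},\qquad H_I(f)=\max_{t\in I}H_t(f).
$$

These functionals are monotone and commute with adding a constant. They are therefore 1-Lipschitz for the supremum norm, and $H_t(f)$ is continuous in $t$.

The neuron is *locked to* $\pm$ at time $t$ if $\pm w\ge1/2$ on $[t-L,t]$. It is *settled* at $t$ if, in addition, $\pm y(t)\ge\theta/8$.

**Lemma 2.** *For sufficiently large $\kappa$, the following statements and their mirror images hold.*

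*(a) If the neuron is locked to $+$ at time $a$ and $H_{[a,b]}(-f)<1/4$, it is locked to $+$ throughout $[a,b]$.*

*(b) Suppose $b\ge a'+2L$, $H_{[a,a']}(f)\ge1$, and $H_{[a,b]}(-f)<-1+2\theta$. Then the neuron is locked to $+$ throughout $[a'+2L,b]$.*

*Proof.* (a) Suppose the neuron is locked at $t\in[a,b]$. On $[t-L,t]$ we have $y\ge1/4$ outside a set of $\rho$-weight less than $\alpha$. Thus

$$
w(t)\ge(1-2\alpha)\tanh(\kappa/4)-2\alpha>1/2.
$$

By continuity, the locking cannot end.

(b) Choose $t'\in[a,a']$ with $H_{t'}(f)\ge1$. Since $w\ge-1$, we have $\phi\ge0$ on a set of weight at least $\alpha$, so $1+w(t')\ge\alpha$. The inequality $\rho(v+u)\ge e^{-u}\rho(v)$ then gives $1+w\ge3\theta$ on $[t',t'+2L]$.

On this interval, $y\ge\theta$ wherever $f\ge1-2\theta$. For $t\in[t'+L,t'+2L]$ it follows that $w(t)\ge(1-2\alpha)\tanh(\kappa\theta)-2\alpha>1/2$. The neuron is locked at $t'+2L$, and (a) applies. ∎

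A neuron that fails to settle under a nearly constant input must linger near the unstable branch, where its gain is large.

**Lemma 3.** *There is $L_1$, depending only on $p$, such that the following holds for sufficiently small $\varepsilon_0$ and $\kappa\ge\kappa_0(p,\varepsilon_0)$. Suppose $|h|\le1-\theta/2$ and $|f-h|,|\dot f|\le\varepsilon_0$ on $[t-\ell,t]$, where $\ell\ge2L_1+1$. If the neuron is not settled at $t$, then $|y|\le3\varepsilon_0$ on $[t-\ell+L_1,t-L_1]$. Moreover, $\int_I\kappa\phi'\gtrsim\varepsilon_0^{-1/2}$ for every unit subinterval $I$ of that interval.*

*Proof.* Put $m=w+\dot w$, so that $p\dot m=\phi-m$ and $|m|\le1$. Set $\tilde w=w+h$ and $\tilde m=m+h$. Take $\varepsilon_0\le\theta/16$ and $\tanh(\kappa\varepsilon_0/2)\ge1-\theta/8$. Then

$$
\tilde w\ge\tfrac32\varepsilon_0\quad\Longrightarrow\quad\phi\ge1-\theta/8\quad\text{and}\quad\phi+h\ge2\varepsilon_0+\theta/4.
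$$

Hence the quadrant $\{\tilde w,\tilde m\ge2\varepsilon_0\}$ is forward invariant. After a bounded time in it, $w\ge1-\theta/4$, and the neuron becomes and remains settled. The opposite quadrant behaves in the same way. For $L_1$ large, both quadrants are therefore avoided until time $t-L_1$.

Until that time, $\tilde w>2\varepsilon_0$ implies $\tilde m<2\varepsilon_0$, and so $\dot w<0$ and $p\dot m\ge\theta/4$. The region $\tilde w>2\varepsilon_0$ thus cannot be entered, and it is left within time $8p/\theta$. The same holds for $\tilde w<-2\varepsilon_0$. Enlarging $L_1$, we obtain $|\tilde w|\le2\varepsilon_0$ on the stated interval.

Since $|\ddot w|\lesssim1$, interpolation gives $|\dot w|,|\dot y|\lesssim\sqrt{\varepsilon_0}$ there. Integrating $\phi=p\ddot w+(1+p)\dot w+w$ shows that the mean of $\phi$ over $I$ is $-h+O(\sqrt{\varepsilon_0})$. So $|\phi|\le1-\theta/4$ at some point of $I$. Near that point, $\phi'\gtrsim1$ for a time $\gtrsim\min(1,1/(\kappa\sqrt{\varepsilon_0}))$. Taking $\kappa\ge\varepsilon_0^{-1/2}$ finishes the proof. ∎

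We now fix $\varepsilon_0$ so small that, in Lemma 3,

$$
\tfrac12\Big(\min_{[1,3]}\rho\Big)\int_I\kappa\phi'\ge e^2. \tag{9}
$$

### C. Lingering is improbable

Set $q=1$ for the initial-value solution. For a regular stationary solution, set $q=C(0)$ and assume $q\ge1/3$. Define

$$
\kappa=kq,\qquad\gamma=g/\kappa,\qquad y=x/\kappa,\qquad\nu=\eta/\kappa,\qquad\zeta=\xi/\kappa.
$$

Then $\dot\zeta=\nu-\zeta$, and Eq. (3) has the form (8) with

$$
f=\zeta+\iota/\kappa+r,\qquad r(t)=\int_{-\infty}^t\Big(\frac{R(t,u)}q-\rho(t-u)\Big)\phi(u)\,du.
$$

Call a time $t$ *calm* if $|C(u,v)-q|\le\delta$ for all $u,v\in[t-1/\delta,t]$. We have

$$
(1+\partial_t)r(t)=\frac1p\int_{-\infty}^t e^{-(t-u)/p}\Big(\frac{C(t,u)}q-1\Big)\phi(u)\,du,
$$

so $|r|,|\dot r|\lesssim\delta+e^{-c/\delta}$ at calm times. Fix $\delta\le1/6$ so that both are at most $\varepsilon_0/4$.

All constants fixed so far depend only on $p$. From now on $k\ge K(1+g)$ with $K$ large. Thus $\kappa$ is large, $\gamma$ is small, and in the initial-value case $\|x(0)\|\le k$.

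**Lemma 4.** *Suppose all times in $[t-\ell,t]$ are calm, where $\ell\ge2L_1+1$. Let $h$ lie in the closed span of $\eta$, with $\|\nu(u)-h\|,\|\zeta(u)-h\|\le s$ on this interval and $s$ sufficiently small. Outside an event of probability*

$$
\lesssim\ell e^{-c/s^2}+\|\iota(t-\ell)\|^2/\kappa^2+\gamma^{-1}e^{-\ell},
$$

*we have $|f(t)-h|\le\varepsilon_0$, and either $|h|>1-\theta/2$ or the neuron is settled at $t$.*

*Proof.* At a calm time $u$, the choice $Z=\eta(u)/\|\eta(u)\|$ gives $\psi\gtrsim g$ on $[u,u+1]$. Since $|\dot x|\le|\eta-\xi|+|\iota|+2k$, Eq. (7) yields $\mathbb E|\dot\phi(u)|\lesssim1/\gamma$. On $[t-\ell,t]$ we therefore have

$$
\|\nu(u)-\nu(v)\|^2=\gamma^2d(u,v)^2\le2\gamma^2\,\mathbb E|\phi(u)-\phi(v)|\lesssim\gamma|u-v|.
$$

Also $\|\dot\zeta\|\le2\gamma$. Apply (G1) and (G2) to $\nu-h$ and $\zeta-h$ on unit intervals, and Chebyshev's inequality to $\iota$. The first two error terms then bound the probability that $|f-h|$ or $|\dot f|$ exceeds $\varepsilon_0$ somewhere on $[t-\ell,t]$.

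It remains to bound the probability that the hypotheses of Lemma 3 hold for an unsettled neuron. Fill $[t-\ell+L_1,t-L_1]$ with unit intervals separated by unit gaps. Choose $Z$ as above, with $u$ the left endpoint of the first interval. Then $\chi\gtrsim g$ on that interval.

Calmness gives $kR\ge\kappa\rho/2$ at lags up to $3$. By Eqs. (6) and (9), the infimum of $\chi$ grows by a factor of at least $e^2$ from each interval to the next. At the right endpoint $t'$ of the last interval,

$$
|x(t')|\le\kappa,\qquad\chi(t')\gtrsim ge^\ell.
$$

Because $x(t')$ is monotone in $Z$, the values of $Z$ with these two properties have Lebesgue measure $\lesssim\kappa e^{-\ell}/g$. The density of $Z$ is bounded, which gives the last error term. ∎

## V. Long-time analysis

Put $t_0=1/\gamma$, fix $T>t_0$, and suppose throughout this section that **all times in $[t_0/2,T]$ are calm**.

Divide $[t_0,T]$ into blocks $I_n=[t_n,t_{n+1}]$, where $t_{n+1}$ is the first time at which

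$$
\mathbb EH_{[t_n,t_{n+1}]}(\zeta)=\theta. \tag{10}
$$

The last block ends at $T$ and may be incomplete, in which case the expectation is smaller than $\theta$. Since $\|\zeta\|,\|\dot\zeta\|\le2\gamma$, we have $\mathbb EH_I(\zeta)\lesssim\gamma(1+|I|)$. Complete blocks thus have length $\gtrsim1/\gamma$, and there are finitely many blocks.

With $\beta=1/(16\max(1,p))$, we measure the motion in an interval and its recent past by

$$
D([a,b])=\sup_{u\le b}e^{-\beta(a-u)_+}d(u,a),\qquad D_n=D(I_n)\le2.
$$

A complete block has $D_n>0$, since otherwise $\zeta$ is constant up to $t_{n+1}$ and the left side of Eq. (10) vanishes. In the initial-value case $\phi=0$ at negative times, so

$$
D([a,b])\ge\tfrac12e^{-\beta a}\qquad\text{for }a\in[t_0,T]. \tag{11}
$$

The main estimate has a constant independent of $T$.

**Proposition 5.** *Under these assumptions,*

$$
\sum_nD_n^2+\sup_{t_0\le t\le T}d(t,t_0)^2\lesssim\gamma^3+D(\{t_0\})^2. \tag{12}
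$$

We prove it in three steps.

### A. Depletion near the switching threshold

Let $\Sigma(t)=\pm1$ if the neuron is settled with that sign at $t$, and $\Sigma(t)=0$ otherwise. Put $h_n=\nu(t_n)$. Set $\Delta_0=\Delta_1=2$, and $\Delta_n=D_{n-2}+D_{n-1}+D_n$ for $n\ge2$.

**Lemma 6.** *There are events $E_n$ and positive numbers $e_n\lesssim(\gamma\Delta_n)^3$ such that*

$$
\mathbb P(E_n^c)\le e_n,\qquad\mathbb P(\Sigma(t)=0)\le e_n\quad\text{for each }t\in I_n.
$$

*On $E_n$, locking to $+$ can be lost during $I_n$ only if $h_n<-1/8$, and locking to $-$ only if $h_n>1/8$.*

*Proof.* Put $a=t_{\max(n-2,0)}$, $b=t_{n+1}$, $h=\nu(a)$, and $s=\gamma\Delta_n$. The triangle inequality gives $D([a,b])\le\Delta_n$. Hence

$$
\|\nu(u)-h\|,\ \|\zeta(u)-h\|\le2se^{\beta(a-u)_+}\qquad(u\le b). \tag{13}
$$

Take $\ell=4\log(1/s)$. In the initial-value case, Eq. (11) and $a\ge1/\gamma$ give $s\ge e^{-\beta a}/(2a)$. It follows that $\ell\le a/2$ and $\|\iota(a/2)\|^2/\kappa^2\le e^{-a}\lesssim s^3$. In the stationary case $\iota=0$ and every time is calm.

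In either case Lemma 4 applies at each $t\in I_n$, with standard deviations at most $2s^{3/4}$ by Eq. (13). Its exceptional probability is $\lesssim s^3$, because $\gamma^{-1}s^4\le6s^3$.

Let $E_n$ be the event that $|h-h_n|\le\theta$ and that, for both signs and every block $I_j\subset[a,b]$,

$$
\big|H_{I_j}(\pm(f-h))-\mathbb EH_{I_j}(\zeta)\big|\le\theta/8. \tag{14}
$$

By symmetry and $\mathbb Eh=0$, both $H_{I_j}(\pm(\zeta-h))$ have mean $\mathbb EH_{I_j}(\zeta)$. Moreover, $|f-\zeta|\le\varepsilon_0/2\le\theta/32$ on $[a-L,b]$, outside an event of probability $\lesssim s^3$. Thus (G1) and Eq. (13) give $\mathbb P(E_n^c)\lesssim s^3$.

On $E_n$ we have $H_{I_n}(\pm f)\le\pm h_n+3\theta$. Since $3\theta<1/8$, Lemma 2(a) proves the assertion about locking.

It remains to treat the alternative $|h|>1-\theta/2$ in Lemma 4. For $n\le1$ it has probability $\lesssim\gamma^3$, since $\|h\|\le\gamma$. For $n\ge2$, suppose that $E_n$ holds and $h>1-\theta/2$. Equations (10) and (14) give

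$$
H_{I_{n-2}}(f)\ge h+\tfrac78\theta>1,\qquad H_{[a,b]}(-f)\le-h+\tfrac98\theta<-1+2\theta.
$$

As $|I_{n-1}|\ge2L$, Lemma 2(b) shows that the neuron is locked to $+$ throughout $I_n$. Then $y(t)\ge h-\varepsilon_0+1/2$, so it is settled at $t$. Negative $h$ is treated in the same way. ∎

The error in Lemma 6 decreases with the motion in the neighboring blocks, however long those blocks last. In particular,

$$
\sum_ne_n\lesssim\gamma^3\Big(1+\sum_nD_n^2\Big). \tag{15}
$$

### B. Switching controls the motion

Call $I_n$ a *switch* if $\Sigma(t_n)\Sigma(t_{n+1})=-1$, and let $\pi_n$ be the probability of this event. On $E_n$ the neuron cannot change sign in both directions during $I_n$. For each $t\in I_n$, the event $\Sigma(t)=\Sigma(t_n)\ne0$ therefore fails with probability at most $\pi_n+4e_n$.

Put $\lambda=\kappa\operatorname{sech}^2(\kappa\theta/8)$, which tends to zero as $\kappa\to\infty$. If $\Sigma(t)=\Sigma(u)\ne0$, then $|\phi(t)-\phi(u)|\le\lambda|y(t)-y(u)|$. Hence

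$$
d(t,u)^2\le4\big[1-\mathbb P(\Sigma(t)=\Sigma(u)\ne0)\big]+\lambda^2\|y(t)-y(u)\|^2. \tag{16}
$$

To control the last term, set $\hat y_n=h_n+C(t_n,t_n)\phi(t_n)/q$. For $u\le v\le t$ with $t\in I_n$,

$$
\|C(v,u)\phi(u)-C(t_n,t_n)\phi(t_n)\|\le d(v,t_n)+2d(u,t_n)\le3D_ne^{\beta(t-u)}.
$$

Also $\|\zeta(t)-h_n\|\le2\gamma D_n$, and $\|\iota(t)\|/\kappa\le2D_n$ by Eq. (11). Equation (3) and the definition of $\hat y_n$ now give

$$
\|y(t)-\hat y_n\|\lesssim D_n\quad(t\in I_n),\qquad\|\hat y_n-\hat y_j\|\lesssim d(t_n,t_j). \tag{17}
$$

Let $d_n=\sup_{t\in I_n}d(t,t_n)$. By Eqs. (16) and (17), $d_n^2\lesssim\pi_n+e_n+\lambda^2D_n^2$. Since $e^{-\beta|I_{n-1}|}\le1/2$, the definition of $D$ gives

$$
D_n\le d_n+2d_{n-1}+\tfrac12D_{n-1},\qquad D_0\le d_0+D(\{t_0\}).
$$

Taking $\ell^2$ norms and absorbing the term in $\lambda$, we find

$$
\sum_nD_n^2\lesssim\sum_n(\pi_n+e_n)+D(\{t_0\})^2. \tag{18}
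$$

Define a clock by

$$
S_n=\sum_{i<n}(\pi_i+e_i+D_i^2),
$$

and let $S$ be the sum over all blocks. For $j<n$, the event $\Sigma(t_j)=\Sigma(t_n)\ne0$ fails with probability at most $2(S_n-S_j)$. Equation (17), applied in $I_j$ and $I_{n-1}$, gives

$$
\|y(t_n)-y(t_j)\|\lesssim d(t_n,t_j)+D_j+D_{n-1}.
$$

Inserting these bounds into Eq. (16) and absorbing once more yields

$$
d(t_n,t_j)^2\lesssim S_n-S_j,\qquad\|h_n-h_j\|^2\lesssim\gamma^2(S_n-S_j). \tag{19}
$$

### C. The motion controls switching

Interpolate the points $(S_n,h_n)$ linearly, and extend the result by a constant after the last point. This Gaussian process has standard deviation at most $\gamma$ and inherits the increment bound (19). Let $Y_j$ be its supremum norm plus its Hölder-$1/3$ seminorm on $[j,j+1]$. By (G3) and scaling, $\mathbb EY_j^3\lesssim\gamma^3$.

Call $I_n$ *good* if $E_n$ holds and the neuron is settled at both endpoints, and *bad* otherwise. Consider the blocks with $S_n\in[j,j+1)$, and let $B_j$ be the number of bad ones among them.

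By Lemma 6, a good switch requires $|h_n|>1/8$, so there is none unless $Y_j>1/8$. Two successive good switches $I_n,I_{n'}$ with no bad block between them have opposite directions. They satisfy $|h_n-h_{n'}|>1/4$, and hence $|S_n-S_{n'}|\ge(4Y_j)^{-3}$. The number of good switches in this group is thus at most

$$
(8Y_j)^3+(4Y_j)^3+B_j.
$$

There are at most $B_j$ other switches. Sum over $0\le j\le S$, take expectations, and use $\sum_j\mathbb EB_j\le3\sum_ne_n$ and Eq. (15). This gives

$$
\sum_n\pi_n\lesssim\gamma^3(1+S). \tag{20}
$$

Equations (15), (18), and (20) imply $S\lesssim\gamma^3(1+S)+D(\{t_0\})^2$. Since $S$ is finite and $\gamma$ is small, $S\lesssim\gamma^3+D(\{t_0\})^2$. Finally, $d(t,t_0)\le D_n+d(t_n,t_0)\lesssim\sqrt S$ for $t\in I_n$. This proves Proposition 5. ∎

## VI. Arrested states

### A. Random initial conditions: proof of Theorem 1

Here $q=1$ and $t_0=k/g$. We first show that, for any $\varepsilon'>0$ and $K$ large enough,

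$$
\|\phi(t)-\sigma\|\le\varepsilon'\qquad(1\le t\le t_0). \tag{21}
$$

Choose $a_1>0$ with $\mathbb P(|X|\ge a_1)\ge3/4$, and put $c_0=\tanh^2(a_1/6)$. Consider the event

$$
\mathcal G=\Big\{|X|\ge a,\quad\int_0^1\eta^2\le M^2g^2,\quad\int_0^{t_0}\eta^2\le M^2g^2t_0\Big\}.
$$

By Markov's inequality we can choose $a>0$ and $M$, depending only on $\mu$ and $\varepsilon'$, so that $\mathbb P(\mathcal G^c)\le\min(c_0,\varepsilon'^2)/8$. On $\mathcal G$ we have $|\xi(t)|\le Mg\sqrt t$ for $t\le1$, and $|\xi(t)|\le M\sqrt{gk}$ for $t\le t_0$.

Let $T'\le t_0$ be maximal such that $C\ge c_0/4$ on $[0,T']^2$. For $t\le T'$, and as long as $\sigma x\ge a/6$, Eq. (3) gives

$$
\sigma x(t)\ge e^{-t}|x(0)|-|\xi(t)|+c_1k\min(t^2,1),
$$

where $c_1>0$ depends only on $p,a,c_0$. On $\mathcal G$ there are three ranges of time.

* If $t\le1$ and $\sqrt t\le a/(6M)$, then $|\xi(t)|\le|x(0)|/6$.
* At the remaining times $t\le1$, the last term exceeds $|\xi(t)|$ once $K$ is large.
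* If $t\ge1$, the right side is at least $c_1k/2$ once $K$ is large.

By continuity, on $\mathcal G$ and up to time $T'$, we obtain $\sigma x(t)\ge|x(0)|/5$ for $t\le1$ and $\sigma x(t)\ge c_1k/2$ for $t\ge1$. It follows that

$$
C\ge c_0\big(\tfrac34-\tfrac18\big)-\tfrac18c_0=\tfrac12c_0\qquad\text{on }[0,T']^2.
$$

Hence $T'=t_0$, and Eq. (21) follows.

We may assume $\varepsilon\le\delta^2/4$ and $\varepsilon'<\sqrt\varepsilon$. Suppose that $T>t_0$ is the first time after $1$ at which $\|\phi(T)-\sigma\|^2=\varepsilon$. Then $C\ge1-\delta$ on $[1,T]^2$, so all times in $[t_0/2,T]$ are calm. By Eq. (21),

$$
D(\{t_0\})\le2\varepsilon'+2e^{-\beta(t_0-1)}.
$$

Proposition 5 gives $\|\phi(T)-\sigma\|^2\lesssim\varepsilon'^2+\gamma^3$. This is a contradiction for $\varepsilon'$ small and $K$ large. Thus Eq. (4) holds, and Lemma 1 gives the statement about the network.

For the converse, suppose Eq. (4) holds with $\varepsilon=1/4$. As $t\to\infty$,

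$$
\|\xi(t)\|=g\Big\|\int_0^te^{-(t-u)}\phi(u)\,du\Big\|\ge g/2-o(1).
$$

The Gaussian variable $\xi(t)$ is independent of $\sigma$, and $|x-\xi|\le k+|\iota|$. With $\Phi$ the standard normal distribution function,

$$
1/4\ge\mathbb P(\sigma x(t)<0)\ge\Phi(-2k/g)-o(1).
$$

So $k\ge g/3$. Also $1/2\le\|x(t)\|\le g+k+o(1)$, so $k\ge1/8$. Together these give $1+g\le11k$. ∎

### B. Stationary states: proof of Theorem 2

The following a priori bounds are proved in Appendix B.

**Lemma 7.** *Let $k\ge K(1+g)$, with $K$ large depending on $p$. For a regular stationary solution with $C(0)\ge1/3$, every time is calm. If $g\ge1$, every nonzero regular stationary solution has $C(0)\ge1/3$.*

Proposition 5 therefore applies for every $T$. If a complete block exists, stationarity makes all complete blocks translates of one another, with the same $D_n>0$. Their number tends to infinity with $T$, contradicting Eq. (12). By monotone convergence,

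$$
\mathbb E\sup_{t\ge0}H_t(\zeta)\le\theta. \tag{22}
$$

Fix $\tau\ge0$. By (G1), Eq. (22), and $|r|\le\varepsilon_0/4$, both $H_{[0,\tau]}(\pm f)$ are less than $1/4$ outside an event of probability $\lesssim e^{-c/\gamma^2}$. Apply Lemma 4 at times $0$ and $\tau$, with $h=0$, $s=\gamma$, and $\ell=\gamma^{-2}$. Outside an event of probability $\lesssim\gamma^{-2}e^{-c/\gamma^2}$, the neuron is settled at both times, and by Lemma 2(a) the signs agree. Thus

$$
C(\tau)\ge\tanh^2(\kappa\theta/8)-O(\gamma^{-2}e^{-c/\gamma^2}).
$$

This gives Eq. (5) after decreasing $c$.

The spectral measure of $\zeta$ is $\gamma^2/(1+\omega^2)$ times that of $C$. Suppose it has a nonzero atomless part $\mu_c$. Split $\zeta=\zeta^c+\zeta^a$ into independent stationary Gaussian processes carrying the atomless and atomic parts. Both have continuous versions, because their second spectral moments are finite.

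We claim that $H_0(\zeta^c)$ exceeds any given level with positive probability. For large $W$, there is a standard Gaussian variable $Z$ whose covariance with $\zeta^c(u)$ is proportional to the nonzero analytic function

$$
\int_{-W}^W\cos(\omega u)\,d\mu_c(\omega).
$$

This function has finitely many zeros in $[-L,0]$. After changing the sign of $Z$ if necessary, the covariance exceeds some $b>0$ on a set of $\rho$-weight at least $\alpha$. Holding the component of $\zeta^c$ independent of $Z$ fixed, we get $H_0(\zeta^c)\to\infty$ as $Z\to\infty$. This proves the claim.

A stationary Gaussian process with atomless spectral measure is ergodic under integer shifts [13]. For every $M$ there is therefore almost surely a first integer $n\ge0$ with $H_n(\zeta^c)>M$. Since $n$ is independent of $\zeta^a$,

$$
\mathbb E\sup_{t\ge0}H_t(\zeta)\ge M-\mathbb E\sup_{[-L,0]}|\zeta^a|.
$$

For large $M$ this contradicts Eq. (22). ∎

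## VII. Discussion

The large-$k$ region of the phase diagram is a phase of the infinite network in which activity never decorrelates. This answers the question of Ref. [2] as to whether strong plasticity produces a distinct phase. It also shows that regular solutions with decaying autocovariance cannot be continued to all $k$ when $g\ge1$.

The result bears on working memory. In the freezable chaos of Ref. [2], halting plasticity stores a pattern and restarting it lets the network move on. In the arrested phase, a pattern is retained while plasticity continues. At fixed $p$, the strength of plasticity compatible with freezable chaos is therefore at most of order $1+g$, within the class of stationary states covered by Theorem 2.

Several questions remain open. Our constants are not optimized, so the proof neither locates the transition numerically nor determines its order. We take $N\to\infty$ before $t\to\infty$ and make no claim about infinite times at fixed $N$. Finally, we do not prove convergence to a fixed point or determine the sign of the maximum Lyapunov exponent of a finite network. Theorem 2 allows small almost periodic oscillations.

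## Appendix A: The limit $N\to\infty$

We prove Lemma 1.

**Construction.** Take a probability space generated by $x(0)$ and independent standard Gaussian variables $Z_1,Z_2,\dots$. Its $L^2$ space has an orthonormal basis of products of functions of $x(0)$ and Hermite polynomials. Order this basis as $b_1,b_2,\dots$, so that $b_j$ depends only on $x(0),Z_1,\dots,Z_{j-1}$. To do so, fix any enumeration and at each step select the first unused element with this property.

Define an isometry $U$ by $Ub_j=Z_j$, and solve

$$
\dot x=-x+gU\phi(x)+A\phi(x),\qquad p\dot A=-A+k\,\phi(x)\otimes\phi(x),\qquad A(0)=0,
$$

with $x\in L^2$ and $A$ Hilbert–Schmidt. The vector field is Lipschitz on the region $\|A\|_{\rm HS}\le2k$, and solutions satisfy $\|A\|_{\rm HS}\le k$. There is thus a unique global solution.

The process $\eta(t)=gU\phi(t)$ is Gaussian, is independent of $x(0)$, and has covariance $g^2C$. It is locally Lipschitz in $L^2$, so it has a continuous version. For this $C$, the Volterra equation (3) has a unique pathwise solution, which is a version of $x$.

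**Regularity.** Pitt's theorem [14] says that a Gaussian vector with nonnegative covariances is associated: bounded nondecreasing functions of it are nonnegatively correlated. Association is preserved by adjoining an independent real variable [15].

Consider the Euler scheme for the equations above, with step less than $\min(1,p)$ and iterates $\phi^{(i)}$. Suppose the inner products of $\phi^{(0)},\dots,\phi^{(j)}$ are nonnegative. Then each $\phi^{(i)}$ with $i\le j+1$ is an odd nondecreasing function of

$$
(x(0),U\phi^{(0)},\dots,U\phi^{(j)}).
$$

This vector is symmetric and associated, so the inner products remain nonnegative at step $j+1$. Letting the step tend to zero gives $C\ge0$. Picard iteration of Eq. (3) then shows that $x$ is nondecreasing in $\eta$.

**Convergence.** Equip $\mathbb R^N$ with the inner product $N^{-1}\sum_iu_iv_i$, and fix $n$. Define vectors $Z_1^N,\dots,Z_n^N$ recursively as follows. Evaluate $b_j$ coordinatewise on the initial state and $Z_1^N,\dots,Z_{j-1}^N$, obtaining $b_j^N$. Let $\tilde b_j$ be the corresponding Gram–Schmidt vector, with any measurable choice in degenerate cases. Set $Z_j^N=J\tilde b_j/g$.

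Each $\tilde b_j$ is determined by the preceding data and is orthogonal to its predecessors. By Gaussian conditioning, the $Z_j^N$ are independent standard Gaussian vectors, independent of the initial state. Complete the sequence with independent Gaussian vectors. The coordinates now carry $N$ independent copies of the single-site solution, which we denote by a superscript $N$.

Let $\Pi_n$ be the projection onto $b_1,\dots,b_n$, and put $v(t)=(1-\Pi_n)\phi(t)$. Then

$$
J\phi(t)^N-\eta(t)^N=\sum_{j\le n}\langle\phi(t),b_j\rangle J(b_j^N-\tilde b_j)+Jv(t)^N-g(Uv(t))^N.
$$

With probability tending to one, $\|J\|\le3g$. The law of large numbers gives $b_j^N-\tilde b_j\to0$. The vectors $v(t)^N$ and $(Uv(t))^N$ have mean squared norm $\|v(t)\|^2$, whose integral over $[0,T]$ tends to zero as $n\to\infty$. Finally, the empirical covariance of the copies differs from $C(t,u)$ by at most $N^{-1/2}$ in $L^2$.

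The copies, together with the Hebbian matrix they generate, therefore solve Eq. (1) up to an integrated error that vanishes in probability as $N\to\infty$ and then $n\to\infty$. Gronwall's inequality, whose constants do not depend on $N$ or $n$, compares them with the true network on $[0,T]$. The law of large numbers for bounded continuous random functions completes the proof. ∎

## Appendix B: A priori bounds for stationary solutions

We prove Lemma 7. Write $q=C(0)>0$.

**Energy balance.** The following computation is a stationary form of the dissipation identity for networks with Hebbian synapses [16]. Multiply Eq. (2) by $\dot\phi=\phi'\dot x$ and take expectations. Stationarity gives $\mathbb E\,x\dot\phi=0$ and $\mathbb E\,\dot\phi(t)\phi(t-v)=C'(v)$. An integration by parts in $v$ yields

$$
\mathbb E\,\phi'\dot x^2+\frac k{2p^2}\int_0^\infty e^{-v/p}\big(q^2-C(v)^2\big)\,dv=\mathbb E\,\phi'\dot x\eta.
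$$

Using $2\dot x\eta\le\dot x^2+\eta^2$, we obtain

$$
\mathbb E\,\phi'\dot x^2+\frac k{p^2}\int_0^\infty e^{-v/p}\big(q^2-C(v)^2\big)\,dv\le\mathbb E\,\phi'\eta^2. \tag{B1}
$$

**Calmness.** Suppose $q\ge1/3$, and put

$$
\vartheta^2=\|\xi\|^2/g^2=\int_0^\infty e^{-v}C(v)\,dv\in(0,1].
$$

Equation (7), with $Z=\xi(t)/\|\xi\|$, gives $\mathbb E\phi'\lesssim1/(g\vartheta)$ and $\mathbb E\phi'\eta^2\lesssim g/\vartheta$. By Cauchy–Schwarz and Eq. (B1),

$$
|C'|\le\mathbb E|\dot\phi|\le(\mathbb E\phi')^{1/2}(\mathbb E\phi'\dot x^2)^{1/2}\lesssim1/\vartheta.
$$

Thus $C\ge1/6$ on $[0,c\vartheta]$. Since $C\ge0$, this gives $\vartheta^2\gtrsim\vartheta$, so $\vartheta\gtrsim1$. Consequently

$$
|C'|\lesssim1,\qquad\int_0^\infty e^{-v/p}(q-C(v))\,dv\lesssim g/k.
$$

For $K$ large, these bounds imply $q-C\le\delta$ on $[0,1/\delta]$.

**Lower bound on the variance.** Suppose $g\ge1$ and $q<1/3$. Put

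$$
V_T=\Big\|\int_0^T\phi\Big\|,\qquad Z=\frac1{gV_T}\int_0^T\eta,\qquad\Gamma=k\int_{-\infty}^tR(t,u)\,du=\frac kp\int_0^\infty e^{-v/p}C(v)\,dv.
$$

Because $C\ge0$ and $q>0$, we have $V_T\to\infty$. Gaussian integration by parts for a bounded monotone function gives $\mathbb EZ\phi(t)\ge\mathbb E\phi'(t)\chi(t)$. We also have $\mathbb E\phi'(t)=1-q$ and $\mathbb E\phi'(t)\phi'(u)\ge1-2q$. Equation (6) therefore implies

$$
\mathbb EZ\phi(t)\ge(1-q)\psi(t)+(1-2q)k\int_{-\infty}^t R(t,u)\psi(u)\,du. \tag{B2}
$$

Since $\xi+\dot\xi=\eta$ and $0\le\psi\le g$, we have $\int_0^T\psi(t-v)\,dt\ge g(V_T-1-v)$ for $v\ge0$. The integral of the left side of Eq. (B2) over $[0,T]$ is at most $V_T$. Dividing by $V_T$ and letting $T\to\infty$ gives

$$
1\ge g\big[1-q+(1-2q)\Gamma\big].
$$

This forces $g<3/2$ and $\Gamma\le3q$.

On the other hand, Eq. (B1) gives $\mathbb E\dot\phi^2\le g^2q$. Hence $C(v)\ge q(1-g^2v^2/2)\ge q/2$ for $0\le v\le1/2$, and so $\Gamma\gtrsim kq$. For large $k$ this contradicts $\Gamma\le3q$. ∎
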